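# The exact link load of deterministic leader election on asynchronous rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ players with distinct integer labels sit on an asynchronous ring of unknown size, and must elect a leader by a deterministic algorithm. How many messages must the busiest link carry in the worst case? For elimination algorithms such as Franklin's, this amounts to asking for the number of rounds. We show that, when labels and message lengths are unrestricted, the answer is exactly the largest $m$ with $F_{m+2}\le n+1$, where $F_m$ are the Fibonacci numbers. This holds for every $n$, whether messages travel in one direction or in both. In particular, the $1.44\ldots\log_2 n+O(1)$ messages per link of Peterson's algorithm from 1982 are optimal up to the additive constant.

By the same method, every deterministic one-way algorithm sends at least $1.042\,n\log_2 n-O(n)$ messages in total in the worst case. The classical lower bound has the constant $0.693$, and the best known algorithm has $1.271$. Both of our lower bounds remain true to leading order if the labels are restricted to $1,\dots,n$, or if instead the ring size is known and is a power of 2.

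## 1. A general optimality theorem

Consider $n$ players on a ring. Each has a *label*, which is a positive integer, and different players have different labels. The players agree on left and right. Neighbours are joined by a *link*, which transmits messages in both directions with arbitrary delays, preserving their order in each direction. (For $n=1$ the link is a loop, and for $n=2$ there are two links.)

All players run the same deterministic program, and initially a player knows only its own label. It first makes a *start step*, and thereafter one step each time a message is delivered to it. In a step it may send finitely many messages of any length, and it may irrevocably declare itself the leader. The algorithm is *one-way* if messages are sent only to the right.

An *execution* is any possible sequence of steps. It is *complete* if all players have started and no message is in transit. For a given ring, correctness means the following.

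**Condition 1.1.**

(i) *Every execution is finite.*

(ii) *Every complete execution has exactly one leader.*

The *load* of a link is the number of messages sent on it, counting both directions. For a given algorithm, let $\Lambda(n)$ be the supremum of the load over all rings with $n$ players, all executions and all links. Let $F_1=F_2=1$, $F_{m+2}=F_{m+1}+F_m$, $\varphi:=(1+\sqrt5)/2$, and
$$
m(n):=\max\{m:F_{m+2}\le n+1\}=\log_\varphi n+O(1).
$$
Thus $m(n)$ first takes the values $1,2,3,4,5,\dots$ at $n=1,2,4,7,12,\dots$.

**Theorem 1.2.** *Every deterministic algorithm that satisfies Condition 1.1 on all rings has*
$$
\Lambda(n)\ge m(n),\qquad n\ge1. \tag{1.1}
$$
*There is a one-way algorithm that satisfies Condition 1.1 on all rings and attains equality for every $n$.*

The question is suggested by Janson, Lavault and Louchard [10]. They show that a randomized variation of Franklin's algorithm [7] has mean load about $2\log_3n$, while the worst-case bound for the original is $2\log_2 n$. Peterson's deterministic algorithm [12] lies between these, with load $\log_\varphi n+O(1)$. Theorem 1.2 says that no deterministic algorithm can come closer to the randomized one, beyond an additive constant.

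Section 2 treats the total number of messages, bounded labels and known ring size. Section 3 compares the results with the classical algorithms. The algorithm attaining (1.1) is given in Section 4.

To prove (1.1), we hold back messages on a family of heavily loaded links that all look alike. The algorithm must send one more message on some of them, since otherwise it ends with no leader or with several. If the pieces of the ring responsible for these links were disjoint, each extra message would double the number of players needed. We obtain Fibonacci growth by letting the pieces overlap, using the following patterns.

Let $a,b\ge1$ be coprime and put $w:=a+b-1$. Note that $a,b\le w$. A sequence $x_1,\dots,x_w$ in a linearly ordered set has *pattern* $P(a,b)$ if
$$
x_i<x_{i+a}\qquad\text{and}\qquad x_i>x_{i+b} \tag{1.2}
$$
whenever the indices involved lie in $\{1,\dots,w\}$. A *rising tile* is a sequence with pattern $P(a,a+b)$, and has length $w+a$. A *falling tile* is a sequence with pattern $P(a+b,b)$, and has length $w+b$.

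**Lemma 1.3.**

(i) *Every linearly ordered set of size $w$ has exactly one arrangement with pattern $P(a,b)$.*

(ii) *In a rising or falling tile, the first $w$ terms have pattern $P(a,b)$, and so do the last $w$ terms.*

*Proof.* (i) Let $i_r$ be the residue of $ra$ modulo $a+b$. Then $i_1,\dots,i_w$ is a permutation of $1,\dots,w$. The inequalities (1.2) say precisely that $x_{i_1}<\dots<x_{i_w}$.

(ii) In a rising tile, the inequalities $x_i<x_{i+a}$ hold by definition. If $i$ and $i+b$ are among the first $w$ indices, then $x_i>x_{i+a+b}>x_{i+b}$. If they are among the last $w$ indices, then $x_i>x_{i-a}>x_{i+b}$. Reversing the order of the set interchanges $a$ and $b$, which gives the falling case. ∎

**Lemma 1.4.** *Let $N\ge2(a+b)^2$. Every linearly ordered set of size $N$ can be arranged in a circle carrying a cyclic sequence of intervals of length $w$, with the following property. Each interval and the next are either shifted by $a$ and together form a rising tile, or shifted by $b$ and together form a falling tile. Each case occurs at least twice.*

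*Proof.* Since $N-(a+b)^2\ge ab$, we can write $N=ka+k'b$ with integers $k,k'\ge a+b>w$. Let $(s_r)_{r\in\mathbb Z}$ have $s_0=0$, and let its successive differences be $k$ copies of $a$ followed by $k'$ copies of $b$, repeated periodically. Define intervals of integers
$$
W_r:=(s_r,s_r+w],\qquad V_r:=W_r\cup W_{r+1}.
$$
Order $V_r$ as a rising tile if its difference is one of the copies of $a$, and as a falling tile otherwise.

By Lemma 1.3, the orders of $V_{r-1}$ and $V_r$ agree on $W_r$. Moreover, $V_r$ meets the union of the earlier tiles in $W_r$, and the union of the later tiles in $W_{r+1}$. Two linear orders that agree on the intersection of their domains have a common linear extension. Adding one tile at a time, we therefore obtain a linear order $\prec$ on $\mathbb Z$ that extends all the tile orders.

Draw an arrow $p\to p'$ if $p$ and $p'$ lie in a common tile and $p\prec p'$. The arrows are invariant under translation by $N$. It suffices to show that they form no directed cycle modulo $N$, since $\mathbb Z/N\mathbb Z$ then has a linear order compatible with all tiles.

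A cycle would lift to a directed path from some $p$ to $p+tN$. Here $t\ne0$, because the path increases in $\prec$. Repeating it gives an infinite directed path tending to $-\infty$ or to $+\infty$.

Suppose that the path tends to $-\infty$. After a translation by a multiple of $N$, it starts to the right of $W_k$. For $0\le r\le k$, let $p_r$ be its first point with $p_r\le s_r+w$. No tile contains points strictly on both sides of $W_r$, so $p_r\in W_r$. For $r\ge1$, the path visits $p_{r-1}$ no earlier than $p_r$, and $V_{r-1}$ is rising. Hence
$$
p_r-a\prec p_r\preceq p_{r-1}.
$$
Translation by $-a$ is an order isomorphism from $W_r$ to $W_{r-1}$. The rank of $p_{r-1}$ in $W_{r-1}$ thus exceeds the rank of $p_r$ in $W_r$. This cannot happen $k>w$ times in succession.

If the path tends to $+\infty$, we use a stretch of $k'$ falling tiles lying to the right of its starting point. Let $p_r$ be the first point exceeding $s_r$. Then $p_r\in W_r$ and $p_r+b\prec p_r\preceq p_{r+1}$, which gives the same contradiction. ∎

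With Section 2 in mind, we state the main step for groups of players. A *block* is a nonempty finite sequence of distinct labels, regarded as a path of players with an outer link at each end. Blocks are *disjoint* if they share no label. In a *run* of a block, all its players start, and some messages on its inner links are delivered. A run is an execution on every ring containing the block.

A block is *$h$-marked* if we have chosen a run and a link on which this run sends at least $h$ messages. The link must be an inner link or the right outer link.

**Proposition 1.5.** *For $K\ge0$ and $N\ge2F_{K+3}^2$ there is $R=R(K,N)\ge N$ such that the following holds for every algorithm and every $h\ge0$. Suppose that we are given $R$ disjoint $h$-marked blocks, and that Condition 1.1 holds on every ring formed from $N$ of them. Then some concatenation of at most $F_{K+3}-1$ of the blocks can be $(h+K)$-marked.*

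*Proof.* Order the set $\mathcal H_0$ of given blocks arbitrarily. We shall construct sets $\mathcal H_0\supseteq\dots\supseteq\mathcal H_K$, each of size at least $N$. We also construct coprime pairs $(a_j,b_j)$ and indices $1\le t_j\le w_j:=a_j+b_j-1$, starting from $a_0=b_0=t_0=1$. At each step,
$$
\{a_{j+1},b_{j+1}\}=\{g_j,\ a_j+b_j\}\qquad\text{for some }g_j\in\{a_j,b_j\}. \tag{1.3}
$$
By induction, the smaller of $a_j,b_j$ is at most $F_{j+1}$ and the larger is at most $F_{j+2}$. Hence $a_j+b_j\le F_{j+3}$.

*Chains.* A *$j$-window* is a sequence of blocks with pattern $P(a_j,b_j)$. Its *mark* is the chosen link of its $t_j$-th block.

A *$j$-chain* is a linear arrangement of at most $N$ distinct blocks, or a circular arrangement of exactly $N$, together with a sequence of $j$-windows covering it. Each window must be shifted by $a_j$ or $b_j$ blocks from the preceding one, cyclically in the circular case. The players between the marks of two consecutive windows form a *segment*. The union of these two windows is the *span* of the segment, and contains the segment.

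On every $j$-chain we define an execution, called *stage $j$*, which is a run if the chain is linear. We also declare some of the messages sent on each mark to be *released*. The following will hold.

(a) In each direction on a mark, the released messages form an initial part of the messages sent. No other messages on the mark have been delivered.

(b) The released messages at a mark depend only on the sequence of blocks in its window. If these blocks belong to $\mathcal H_j$, there are at least $h+j$ released messages.

(c) The histories of the players in a segment depend only on the sequence of blocks in its span.

Stage 0 consists of the chosen runs of all the blocks. At each mark we release the messages sent on it in the run of its own block. Then (a)–(c) hold.

*Flushing.* Suppose that stage $j<K$ has been defined. To *flush* a segment, we keep delivering messages to its players for as long as possible, using only messages on its inner links and released messages on its two marks. We always choose the leftmost possible recipient, and serve its left link before its right link.

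Flushing ends by Condition 1.1(i), since a linear chain can be completed to a ring of $N$ blocks. The released messages are fixed beforehand, so the flushes of different segments do not affect each other. By (b) and (c), the course of a flush depends only on the span. Thus (a)–(c) remain true after flushing.

*One of the two tiles sends a new message.* Regard a rising or falling tile for $(a_j,b_j)$ as a $j$-chain with two windows and one segment. Perform stage $j$, flush the segment, and give the tile the first of the following colours that applies.

- *Right:* the segment has sent an unreleased message on its right mark.
- *Left:* the segment has sent an unreleased message on its left mark.
- *Leader:* the segment contains a leader.
- *Idle:* none of the above.

By (b) and (c), the colour describes every segment with this span, in any $j$-chain. By Lemma 1.3(i), we have defined two 4-colourings, of the subsets of $\mathcal H_j$ of sizes $w_j+a_j$ and $w_j+b_j$.

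Ramsey's theorem says that, for given $k$ and $q$, every 4-colouring of the $k$-subsets of a sufficiently large finite set is constant on the $k$-subsets of some $q$-set. Applying it twice, we obtain $\mathcal H_{j+1}\subseteq\mathcal H_j$ in which all rising tiles have one colour and all falling tiles have one colour. There are $2K$ applications in all, each with $k<F_{K+3}$. We can therefore choose $R$, depending only on $K$ and $N$, so that at least $N$ blocks always remain.

We claim that one of these two colours is *right* or *left*. Suppose not. By Lemma 1.4, there is a circular $j$-chain of $N$ blocks from $\mathcal H_{j+1}$ whose spans are all tiles, with at least two of each kind. Perform stage $j$ on it and flush all segments. Every message sent on a mark is a released one, and has therefore been delivered. All other links are empty too, so the execution is complete. If both colours are *idle*, there is no leader. Otherwise there are at least two. This contradicts Condition 1.1(ii).

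*The next stage.* Choose a kind of tile whose colour is *right* or *left*, and let $P(a_{j+1},b_{j+1})$ be its pattern. Then (1.3) holds, with $g_j=a_j$ for the rising tile and $g_j=b_j$ for the falling tile. Put $t_{j+1}:=t_j+g_j$ if the colour is *right*, and $t_{j+1}:=t_j$ if it is *left*.

In a $(j+1)$-chain, replace each window by its first $w_j$ blocks and its last $w_j$ blocks. These are $j$-windows by Lemma 1.3(ii), and their shift is $g_j$. If two consecutive $(j+1)$-windows are shifted by $g_j$, they share a $j$-window, which we count once. If they are shifted by $a_j+b_j$, the two middle $j$-windows are shifted by $a_j+b_j-g_j\in\{a_j,b_j\}$. The result is therefore a $j$-chain.

Define stage $j+1$ to be stage $j$ of this $j$-chain, followed by flushing all its segments. Each $(j+1)$-window is the span of one of these segments, and its mark is an end of that segment. At this mark we keep the messages already released, and also release all messages that the segment has sent on it.

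Property (a) is preserved. The released messages are determined by the $(j+1)$-window. If its blocks lie in $\mathcal H_{j+1}$, their number has increased, by the choice of colour. This proves (b). Each new segment is a union of one or two old segments whose spans lie in the new span, which proves (c).

Finally, a single $K$-window from $\mathcal H_K$ is a linear $K$-chain with $w_K\le F_{K+3}-1$ blocks. Its stage $K$ is a run that sends at least $h+K$ messages on its mark. ∎

*Proof of (1.1).* Infinitely many labels send a message in their start step. Otherwise we could find three labels that send nothing, and of which either all or none declare themselves leader at the start. Their ring would violate Condition 1.1(ii).

Reflecting the algorithm if necessary, we may assume that infinitely many labels send a message to the right at the start. Each of them is a 1-marked block. Proposition 1.5 with $K=m(n)-1$ gives an $m(n)$-marked block with at most $F_{m(n)+2}-1\le n$ players. Complete it to a ring of $n$ players. ∎

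**Remark 1.6.** The algorithm may compute with the labels in any way. The common orientation and the order-preserving links only help it, so (1.1) also holds without them. Condition 1.1 does not ask that the other players learn the result. Telling them costs at most one more message per link.

**Remark 1.7.** Holding back messages on selected links goes back to Burns [2], whose $\Omega(n\log n)$ bound joins disjoint pieces and doubles their length at each step. Ramsey's theorem and rings with many order-isomorphic pieces were used by Frederickson and Lynch [8]. The patterns $P(a,b)$ are the familiar orderings of the multiples of a number modulo 1. They are ordered analogues of the extremal words in the theorem of Fine and Wilf [6], and (1.3) is the usual recursion for such words; see de Luca and Mignosi [4]. What is added here is their use as overlapping pieces of executions, and the ring of Lemma 1.4, which forces the algorithm to continue on one of the two tiles.

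## 2. Extensions

We now count the messages on all links. Let
$$
c:=\frac{\varphi}{\sqrt5\,\ln\varphi}=1.5037\ldots,\qquad\text{so that}\qquad c\ln n=1.042\ldots\log_2n .
$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. If a deterministic one-way algorithm satisfies Condition 1.1 on all rings, then for every $n$ there is a ring of $n$ players on which every complete execution sends at least $c\,n\ln n-Cn$ messages.*

The best previous lower bound that we know of is $n\ln n+O(n)$, due to Pachl, Korach and Rotem [11].

In (1.3) the algorithm, in effect, chooses $g_j$. The next lemma shows that no sequence of choices is asymptotically cheaper than always taking the larger number.

**Lemma 2.2.** *Let $a_0=b_0=1$, and let (1.3) hold. Suppose that the numbers $E_j(d)\ge0$, $d\in\{a_j,b_j\}$, satisfy*
$$
E_{j+1}(g_j)\ge E_j(g_j)+g_j,\qquad
E_{j+1}(a_j+b_j)\ge E_j(a_j)+E_j(b_j)+g_j. \tag{2.1}
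$$
*Then $E_j(d)\ge d\,\bigl(c\ln(a_j+b_j)-3\bigr)$ for $d\in\{a_j,b_j\}$.*

*Proof.* Write $s\le l$ for the numbers $a_j,b_j$, and $g$ for $g_j$. Primes will refer to step $j+1$. Start with $u=v=0$ and define
$$
v':=u+1,\qquad u':=\frac{sv+lu+g}{s+l}.
$$
If $u\le v\le u+1$, then $u\le u'\le u+1$, and hence $u'\le v'\le u'+1$. Using (2.1), we obtain by induction
$$
u\le v\le u+1,\qquad E_j(s)\ge sv,\qquad E_j(l)\ge lu. \tag{2.2}
$$
Put
$$
S:=s+\varphi l,\qquad U:=sv+\varphi lu,\qquad z:=\frac{\varphi s}{S},\qquad
\Psi:=\frac US-\frac z{\sqrt5}-c\ln S .
$$
Note that $0<z\le1/\varphi$. We show that $\Psi'\ge\Psi$.

If $g=l$, then $S'=\varphi S$, $U'=\varphi U+\varphi^2l$ and $z'=1/\varphi-z/\varphi^2$. Since $\varphi+1/\varphi=\sqrt5$, this gives
$$
\Psi'-\Psi=1-\frac z\varphi-\frac{1/\varphi-z/\varphi^2-z}{\sqrt5}-\frac{\varphi}{\sqrt5}=0.
$$

If $g=s$, then $S'=S+\varphi s=(1+z)S$, $z'=z/(1+z)$ and
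$$
U'=U+\varphi s\,\bigl(\varphi^{-1}u+\varphi^{-2}v\bigr)+\varphi^2s.
$$
Now $U/S$ is a weighted mean of $u$ and $v$ in which the larger number $v$ has weight $s/S\le\varphi^{-2}$. The bracket is therefore at least $U/S$. It follows that $U'/S'\ge U/S+\varphi^2s/S'$, and so
$$
\Psi'-\Psi\ge f(z):=\frac{\varphi z+z^2/\sqrt5}{1+z}-c\ln(1+z).
$$
We have $f(0)=f(1/\varphi)=0$, and
$$
(1+z)^2\frac{df}{dz}=\varphi+\frac{z^2+2z}{\sqrt5}-c(1+z).
$$
This quadratic equals $\varphi-c>0$ at $z=0$, and $\varphi(1+1/\sqrt5-c)<0$ at $z=1/\varphi$. It thus changes sign exactly once in between. Hence $f$ first increases and then decreases on $[0,1/\varphi]$, and $f\ge0$ there.

Initially $\Psi=-(\varphi^{-1}+2\varphi)/\sqrt5>-2$. Consequently $u\ge U/S-1\ge c\ln(s+l)-3$ at every step, and (2.2) completes the proof. ∎

Consider a one-way algorithm. A run of a block $x$ is *full* if it leaves no message in transit on an inner link. What a player sends is determined by what it receives from the left, so all full runs send the same messages. Let $T(x)$ be their number, and let $\operatorname{out}(x)$ be the sequence sent on the right outer link.

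If the sequence received by a player is extended, then so is the sequence it sends, possibly by nothing. Hence deleting players from the left end of $x$ can only shorten the sequences sent by the remaining players. Deleting players from the right end has no effect on them. Moreover, if a deletion on the left leaves the sequence sent by one player unchanged, it does so for all later players. Thus:

(∗) *If deleting players from the left end changes $\operatorname{out}(x)$, then every remaining player sends strictly fewer messages.*

**Proposition 2.3.** *There is an absolute constant $C$ with the following property. Let $M\ge1$ and $N\ge2F_{M+3}^2$. Suppose that we are given $R(M,N)$ disjoint blocks of a common length $\ell$, and that a one-way algorithm satisfies Condition 1.1 on every ring formed from $N$ of them. Then there are distinct blocks $B_1,\dots,B_M$ among them such that*
$$
T(B_1\cdots B_M)\ge\sum_{i=1}^MT(B_i)+\ell M\,(c\ln M-C).
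$$

*Proof.* Carry out the construction in the proof of Proposition 1.5 with $K=M$ and $h=0$, choosing for each block a full run and the right outer link. The colour *left* cannot occur, so the mark of every window is its right outer link.

The released messages of a window $x$ are exactly $\operatorname{out}(x)$. This is clear for $j=0$. If $x$ is a $(j+1)$-window, the segment it spans consists of its last $g_j$ blocks. By (a) and induction, after the flush this segment has received precisely the output of the first $j$-window. It has no inner message in transit, so it has sent $\operatorname{out}(x)$.

Now let $x$ be a $(j+1)$-window from $\mathcal H_{j+1}$, and let $y$ be its last $j$-window. Since the colour is *right*, $\operatorname{out}(x)\ne\operatorname{out}(y)$. By (∗), every player of $y$ sends at least one more message in $x$ than in $y$.

Let $B$ be one of the blocks in a sequence. Count the messages sent by the players of $B$ in a full run of the sequence, subtract $T(B)$, and divide by $\ell$. We call the result the *excess* of $B$. It is nonnegative and does not decrease when the sequence is extended. We have just shown that each block of $y$ gains at least 1 in excess when $y$ is extended to $x$.

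For $d\le w_j$, let $E_j(d)$ be the least total excess of the last $d$ blocks of a $j$-window from $\mathcal H_j$. The last $g_j$ blocks of $x$ are the last $g_j$ blocks of $y$. The $a_j+b_j-g_j$ blocks before them are the last blocks of the first $j$-window of $x$. This proves (2.1).

Splitting $x$ into its first $j$-window and its last $g_j=w_{j+1}-w_j$ blocks, we obtain from Lemma 2.2
$$
E_{j+1}(w_{j+1})\ge E_j(w_j)+E_{j+1}(g_j)\ge E_j(w_j)+(w_{j+1}-w_j)(c\ln w_{j+1}-3).
$$
Therefore
$$
E_j(w_j)\ge\sum_{i=2}^{w_j}(c\ln i-3)\ge w_j\,(c\ln w_j-5). \tag{2.3}
$$

We have $w_0=1$, $w_{j+1}\le2w_j$ and $w_K>M$. Write $M=M_1+M_2+\cdots$ greedily, each $M_i$ being the largest $w_j$ that fits in what remains. Each term takes more than half of the remainder, so $M_i\le2^{1-i}M$. Since $\xi\ln(1/\xi)\le\sqrt\xi$ on $(0,1]$, it follows that $\sum_iM_i\ln(M/M_i)\le4M$.

As $|\mathcal H_K|\ge N\ge M$, we can choose disjoint windows of lengths $M_1,M_2,\dots$ from $\mathcal H_K$. By (2.3), their concatenation has total excess at least $M(c\ln M-5-4c)$. ∎

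*Proof of Theorem 2.1.* Apply Proposition 2.3 with $\ell=1$ and $M=n$, and close the resulting block into a ring. In a complete execution, each player sends at least as many messages as in a full run of the block. ∎

So far we have used enormous labels and rings of several sizes. Either of these features can be removed without changing the leading terms.

**Theorem 2.4.** *Consider a deterministic algorithm, which may depend on $n$, and suppose that one of the following holds.*

(i) *Condition 1.1 holds on all rings, of any size, with labels in $\{1,\dots,n\}$.*

(ii) *The number $n$ is a power of 2, and Condition 1.1 holds on all rings with exactly $n$ players and arbitrary labels.*

*Then some such ring with $n$ players has an execution in which a link has load at least $(1-o(1))\log_\varphi n$. If the algorithm is one-way, some such ring with $n$ players requires at least $(c-o(1))\,n\ln n$ messages. The error terms, as $n\to\infty$, are uniform in the algorithm.*

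*Proof.* Fix a power of two $M\ge2$ and put $K:=m(M)-1$. Then $F_{K+3}-1\le M<2F_{K+3}$ and $K=\log_\varphi M+O(1)$. Let $r:=\lfloor\log_M(n/\ln n)\rfloor$.

We construct generations $0,\dots,r$ of disjoint blocks. Those in generation $i$ have length $M^i$ and are $iK$-marked. Generation 0 consists of all permitted single labels. As long as $R(K,N)$ blocks of generation $i$ remain unused, we apply Proposition 1.5 to them. We pad the resulting concatenation with unused blocks until it has exactly $M$ of them, and put it in generation $i+1$.

In case (i) we take $N=2F_{K+3}^2$, so that $R$ is independent of $n$. Fewer than $R$ blocks are left over in each generation. Hence generation $r$ covers all but at most $RM^r=o(n)$ labels.

In case (ii) we take $N=n/M^i$ when working with generation $i<r$. This is an integer exceeding $\ln n$, so it is admissible for large $n$. A ring of $N$ such blocks has exactly $n$ players, as required. Every generation is infinite.

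In both cases there is a permitted ring with $n$ players, all but $o(n)$ of whom lie in blocks of generation $r$. It has an execution with load at least $rK=(K/\ln M+o(1))\ln n$. Since $M$ can be arbitrarily large, the first assertion follows.

For the second assertion, form the generations by Proposition 2.3 instead, with $N=2F_{M+3}^2$ in case (i). By induction, each block $B$ of generation $i$ has $T(B)\ge iM^i(c\ln M-C)$. The ring then requires at least $(c-C/\ln M-o(1))\,n\ln n$ messages, and we again let $M$ be large. ∎

## 3. Examples

**Example 3.1 (Franklin's algorithm).** In each round of Franklin's algorithm [7], every remaining player sends its label to the nearest remaining player on each side, and only the local maxima survive. A round puts two messages on every link, so the load is at most $2\log_2n+O(1)$.

If the survivors draw new random numbers in each round, the mean number of rounds is $\log_3n+O(1)$, by Janson, Lavault and Louchard [10]. The mean load is then $1.26\ldots\log_2n+O(1)$. This is less than $m(n)=1.44\ldots\log_2 n+O(1)$ for large $n$. By Theorem 1.2, no deterministic algorithm can guarantee on all rings what this variation achieves on average.

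**Example 3.2 (algorithms working in full rounds).** Suppose that in every complete execution the loads of all links differ by $O(1)$, as they do when every round goes around the whole ring. Theorem 1.2 then gives a worst case of at least $n\log_\varphi n-O(n)$ messages in total. Peterson's algorithm [12] is thus optimal in this class up to $O(n)$ messages, even among two-way algorithms.

Dolev, Klawe and Rodeh [5] reduced the total to $1.356\,n\log_2n+O(n)$, and Higham and Przytycka [9] to $1.271\,n\log_2n+O(n)$. Both algorithms are one-way. Theorem 1.2 shows that such savings necessarily leave some links much busier than others on some rings. Theorem 2.1 shows that no one-way algorithm can bring the total down to $n\log_2n+O(n)$.

**Example 3.3 (the average case).** In the one-way algorithm of Chang and Roberts [3], each label travels until it meets a larger one or returns home. For randomly ordered labels it sends $n\ln n+O(n)$ messages on average, which is optimal by Pachl, Korach and Rotem [11]. Their lower bound is an average over all orderings, so it cannot be improved in that form. The same is true of Bodlaender's method for two-way rings [1], in that it gives an average-case bound, namely $\frac12n\ln n+O(n)$. The rings in Theorem 2.1 depend on the algorithm. They show that, for one-way algorithms, the optimal worst case exceeds the optimal average case by an asymptotic factor of at least $c>3/2$.

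## 4. A variation of the Peterson leader election algorithm. The upper bound

We complete the proof of Theorem 1.2. The elimination rule below and its Fibonacci analysis are not new. The rule is the basic algorithm of Higham and Przytycka [9], a relative of Peterson's algorithm [12] that is called MinMax in [13]. We only change the way it stops, in order to get the exact value $m(n)$.

### 4.1. The algorithm

Every message is a *token*. It carries a *level* and the list of the labels of the players that have sent it. The first of these is its *owner*. We say that label $x$ *beats* label $y$ at level $j$ if $(-1)^j(x-y)>0$.

In its start step, each player sends its own token to the right at level 1. A player that receives a token of level $j$ with owner $x$ applies the first of the following rules that fits.

1. If $x$ is its own label, the token is *home* and goes no further.
2. If the player has not yet sent a token of level $j$, it relays the token at level $j$.
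3. Otherwise there is a *duel*. Let $y$ be the owner of the token that the player has sent at level $j$. If $x$ beats $y$ at level $j$, the token wins and is sent on at level $j+1$. If not, it is discarded.

The messages of a complete execution do not depend on the delays. A player whose token comes home learns the whole ring from the list, and can therefore compute which tokens come home. It declares itself the leader if its label is the largest among their owners.

### 4.2. The analysis

Each token crosses at most $n$ links, so every execution is finite. Tokens do not overtake each other, so the lists of successive messages on a link have strictly increasing lengths. In particular, a token that comes home is the last message its owner receives.

The $j$-th message on every link has level $j$. Indeed, by induction, a player about to receive its $j$-th message has sent the levels $1,\dots,j-1$ or the levels $1,\dots,j$. Unless the token is home, it has afterwards sent $1,\dots,j$ or $1,\dots,j+1$.

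In a complete execution some token comes home. To see this, let $j$ be the highest level that occurs. Among the tokens reaching it, take the one whose owner beats all the others at level $j$. It cannot lose a duel at this level, so it is never discarded. Hence there is exactly one leader, and Condition 1.1 holds.

Call the stretch of links that a token crosses at level $j$ a *$j$-leg* if it ends in a duel. The leg is *won* if the token wins this duel.

**Lemma 4.1.** *Every $j$-leg has at least $F_j$ links, and every won $j$-leg has at least $F_{j+1}$ links.*

*Proof.* This is clear for $j=1$. Let $j\ge2$, and consider a $j$-leg from player $p$ to player $q$, belonging to the token with owner $x$.

Both $p$ and $q$ sent their message of level $j$ as the result of a won duel at level $j-1$. For $p$ this holds because the leg starts there. For $q$ it holds because $q$ sent a message of level $j$ before receiving one. The messages of level $j-1$ on the links from $p$ to $q$ therefore form a succession of $(j-1)$-legs, the last of which is won. (None of these tokens comes home on the way, since another message follows it.) By induction, the $j$-leg has at least $F_j$ links.

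Suppose that there is only one such $(j-1)$-leg, and let $y$ be the owner of its token. Then $x$ beat $y$ at level $j-1$ at $p$, and the token of $y$ is the one that $q$ sent at level $j$. The order is reversed at level $j$, so $x$ loses at $q$. A won $j$-leg thus contains at least two $(j-1)$-legs, and has at least $F_j+F_{j-1}=F_{j+1}$ links. ∎

*End of the proof of Theorem 1.2.* A token that is sent at level $m$ has won legs at the levels $1,\dots,m-1$, and then crosses a further link. By Lemma 4.1,
$$
n\ge1+\sum_{j=1}^{m-1}F_{j+1}=F_{m+2}-1.
$$
Hence $m\le m(n)$. Since the $m$-th message on a link has level $m$, no link has load greater than $m(n)$. ∎

For instance, the patterns $P(1,1)$, $P(1,2)$, $P(3,2)$ and $P(3,5)$ are
$$
1,\qquad 1\,2,\qquad 2\,4\,1\,3,\qquad 3\,6\,1\,4\,7\,2\,5 .
$$
In a full run of these blocks, the last player sends $1$, $2$, $3$ and $4$ messages, respectively.

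The optimal load is thus known exactly, but the optimal total number of messages is not. For one-way algorithms, its coefficient of $n\log_2n$ lies between $1.042$ and $1.271$. We do not know whether Theorem 2.1 is sharp, whether it extends to two-way algorithms, or whether Theorem 2.4(ii) holds for all ring sizes.
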